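# Weisfeiler and Lehman Come Full Circle: 3-WL Is Complete on Cycle Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of graph neural networks can be increased by climbing the Weisfeiler-Lehman (WL) hierarchy or by lifting the graph to a cell complex. No level of the hierarchy distinguishes all graphs. We ask how much of the hierarchy survives the lifting. For the lifting of Bodnar et al. that attaches a 2-cell to every cycle, we prove that it collapses to its third level. The ordinary 3-WL test, run on the cells, distinguishes all non-isomorphic graphs. Moreover, it gives two vertices the same colour only if an isomorphism maps one to the other. Both ingredients are needed. Cellular colour refinement on the same complex is incomplete, even with any fixed number of marked cells. With rings, cliques or cycles of bounded length, the required order remains linear in the number of vertices.

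## 1 Introduction

Message passing networks distinguish no more graphs than the Weisfeiler-Lehman (WL) test [13, 17]. One remedy is to colour tuples of vertices, as the $k$-WL tests do. Cai, Fürer and Immerman [4] showed that this approach needs $k$ to grow linearly with the size of the graph. A second remedy is due to Bodnar et al. [3]. They attach cells to the cliques, rings or cycles of the graph and refine the colours of individual cells. Their Cellular WL (CWL) test separates some graphs that 3-WL does not.

That result treats the two remedies as competitors, but they can also be composed. This suggests the following question: *once a graph has been lifted, which order of the WL test is needed to recognise it?* One might expect the lifting to shift the hierarchy and leave it infinite. Higher-order tests form a strict hierarchy on general complexes [1]. A 2-cell also seems to carry little information, since it has no base point and no orientation.

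**Main Contributions.** We show that 3-WL is a complete isomorphism test after the cycle lifting, both for graphs and for vertices (Theorem 3). The graphs are arbitrary and may carry labels. The order three is optimal (Example 5 and Theorem 6), and the hierarchy stays infinite for the ring and clique liftings (Theorem 7). The closest earlier result, by Yang [18], makes 3-WL complete by taking line graphs repeatedly, to a depth that depends on the input. On cubic graphs with vertex set $V$, this can require $2^{\Omega(|V|^2)}$ nodes. We need one application of a standard lifting, which has $O(2^{|V|/2})$ cells on such graphs.

## 2 Background

Graphs are finite and simple. Vertices and edges may have labels, which isomorphisms must preserve. A *cycle* is a simple cycle, regarded as a subgraph. A *ring* is an induced cycle.

**Definition 1.** The **cycle complex** of a graph has the vertices as 0-cells, the edges as 1-cells, and one 2-cell for each cycle. We write $\sigma\prec\tau$ if $\sigma$ is an end of the edge $\tau$, or an edge of the cycle $\tau$.

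Following [3], we write $r$-C, $r$-IC and $r$-CL for the liftings that fill the cycles, rings and cliques with at most $r$ vertices. We drop the prefix when there is no size limit, so C produces the cycle complex. CWL repeatedly recolours each cell using the colours of its boundary, co-boundary, lower and upper neighbours.

We number the WL hierarchy as in [3]. Thus $k$-WL corresponds to the game with $k$ pebbles, and 3-WL is equivalent to the following refinement of pairs, also called 2-FWL.

**Definition 2.** The **3-WL test on a complex** colours ordered pairs of cells.

1. The colour $\chi^0(\sigma,\tau)$ records the dimensions and labels of the two cells, and whether $\sigma=\tau$, $\sigma\prec\tau$ or $\tau\prec\sigma$.
2. With an injective HASH, and with $\delta$ ranging over all cells of the complex,
$$\chi^{t+1}(\sigma,\tau)=\mathrm{HASH}\Big(\chi^t(\sigma,\tau),\ \{\!\{(\chi^t(\sigma,\delta),\chi^t(\delta,\tau))\}\!\}_\delta\Big).$$
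3. Two complexes are refined in parallel until the joint partition is stable. We denote the stable colouring by $\chi$. The complexes are distinguished if their colour histograms differ.

This is the usual test, applied to the Hasse diagram of the complex. We write $k$-WL($f$) for the $k$-WL test on the Hasse diagram produced by a lifting $f$.

## 3 Weisfeiler-Lehman on Cycle Complexes

**Overview.** We first state the completeness theorem and describe the idea behind it. We then show that it fails for weaker tests and for the other liftings. The proofs are in Appendix A.

**Theorem 3.** *Run 3-WL on the cycle complexes of two graphs $G$ and $G'$. Vertices $v$ of $G$ and $v'$ of $G'$ satisfy $\chi(v,v)=\chi(v',v')$ if and only if some isomorphism $G\to G'$ maps $v$ to $v'$. In particular, 3-WL(C) distinguishes every pair of non-isomorphic graphs.*

Removing a cycle $C$ from a 2-connected graph leaves pieces called bridges. We can reroute $C$ through a bridge, between two consecutive points of attachment. The new cycle $D$ cuts that bridge into smaller bridges, which suggests an induction on their size.

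The difficulty is that a pair of cells can specify a cycle and a point on it, but cannot also specify a direction. When information passes from $D$ back to $C$, a bridge may be confused with its mirror image. We prove that the resulting error is the same at every position around the cycle. It therefore vanishes if some vertex of the cycle has all its neighbours on the cycle. The rerouting can always be chosen to contain such a vertex.

**Corollary 4.** *For all $k\geq3$, the tests $k$-WL(C) distinguish the same graphs. The test 3-WL($r$-C) is complete on graphs with no cycle longer than $r$.*

The levels below 3-WL have the power of colour refinement, which is not enough.

**Example 5.** A *link* from $u$ to $w$ is a path $u,p,q,w$ with two new inner vertices and a pendant vertex at $p$. Take three hubs, indexed by $\mathbb Z_3$. In $G_0$, put two links from $i$ to $i+1$ for each $i$. In $G_1$, reverse one link of each pair. Both graphs are planar, with 21 vertices and maximum degree four. They are distinguished by 3-WL without any lifting, but not by CWL(C) or CWL(IC).

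Between CWL and 3-WL lies the strategy of subgraph networks. By *CWL with $t$ marks* we mean the test that individualises each $t$-tuple of cells in turn, runs CWL, and returns the multiset of results.

**Theorem 6.** *For every $t$, there are non-isomorphic graphs whose cycle complexes are not distinguished by CWL with $t$ marks.*

Finally, the collapse is specific to cycles of unrestricted length.

**Theorem 7.** *Let $k,r\geq3$. There are non-isomorphic graphs on $O(kr)$ vertices that $k$-WL does not distinguish after any of the liftings $r$-C, $r$-IC and $r$-CL. For each of the unrestricted liftings IC and CL, there are such graphs on $O(k)$ vertices.*

## 4 Networks on Pairs of Cells

**Expressivity.** Maron et al. [12] introduced invariant networks that alternate entrywise perceptrons with matrix multiplication. They proved that any two vertex-coloured graphs distinguished by 3-WL are separated by such a network. Applying this to Hasse diagrams gives the following.

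**Corollary 8.** *Any two non-isomorphic graphs are separated by a network of [12] applied to their cycle complexes.*

These networks store features only on pairs of cells. They use no random features, identifiers or orientations.

**Computational Complexity.** On a complex $X$, the stable colouring can be computed in $O(|X|^3\log|X|)$ time [10]. A connected graph has fewer than $2^{|E|-|V|+1}$ cycles, which gives the bound for cubic graphs quoted above. Graphs with maximum degree $d$ and no cycle longer than $r$ have $O(d^r|V|)$ cells. For fixed $d$ and $r$, as in molecules with small fused ring systems, the test therefore runs in nearly cubic time.

## 5 Related Work, Discussion and Conclusion

**Higher-order tests on complexes.** Eitan et al. [6] introduce networks on tuples of cells and reach full expressivity by allowing long tuples. Akbari et al. [1] characterise higher-order tests on combinatorial complexes through logic and games, and show that their hierarchy is strict. Theorem 3 shows that pairs suffice on a class of complexes that represents all graphs. Paolino et al. [14] strengthen WL using cycles of bounded length.

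**Completeness of 3-WL.** Without lifting, 3-WL identifies all planar graphs [8]. Applied to oriented edges, it identifies embedded graphs, whose rotation system is part of the input [5]. For arbitrary graphs, Yang [18] proves that every non-isomorphic pair is separated after some number of line graph transformations, and that no fixed number suffices. That proof encodes an ordering of all vertices in a deep iterate. A cycle provides no such ordering, and it may visit only a small part of the graph.

**Ideas used in the proofs.** Bridges of a cycle are classical [16]. Birmelé's bound on treewidth in terms of circumference [2] already indicates that cycles suffice to take a graph apart. Lemma 11 is a version of the familiar end-block argument for the Erdős–Gallai theorem on long paths [7]. The reduction to blocks is in the spirit of [11]. Example 5 reflects a rotationally symmetric piece, as Tutte's rotors do [15]. Theorems 6 and 7 use the parity construction of [4], and Theorem 7 is a standard simulation argument.

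**Limitations.** The cycle complex can be exponentially large, so Theorem 3 is not an efficient algorithm for graph isomorphism. We give no useful bounds on the size of the networks in Corollary 8, and we report no experiments. Our lower bound for unrestricted rings uses vertices of large degree. We do not know whether a fixed order suffices for rings when the degree is bounded.

**Conclusion.** Of the three liftings proposed in [3], exactly one makes the WL hierarchy collapse. After that lifting, the least order that recognises every graph is three.

## A Proofs

### A.1 Visible Quantities and Blocks

A function or property of pairs of cells is **visible** if it depends only on the stable colour of the pair. As usual, $\chi(\sigma,\tau)$ determines $\chi(\tau,\sigma)$, $\chi(\sigma,\sigma)$ and $\chi(\tau,\tau)$. We call $\chi(\sigma,\sigma)$ the *colour of $\sigma$*. By stability, if $F$ and $F'$ are visible, then so is
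$$(\sigma,\tau)\mapsto\sum_\delta F(\sigma,\delta)F'(\delta,\tau).\tag{1}$$
For example, it is visible whether a vertex lies on a cycle, and how many vertices and edges two cycles share.

Two distinct edges lie in the same block exactly when they lie on a common cycle. Hence, for an edge or cycle $\sigma$, it is visible whether $\delta$ lies in the block of $\sigma$. Sums of the form (1) may therefore be restricted to that block.

Most of the work goes into the following statement.

**Proposition 9.** *Let $v\prec e$ and $v'\prec e'$ be incident vertex–edge pairs, each from $G$ or $G'$, with $\chi(v,e)=\chi(v',e')$. Let $Q,Q'$ be the blocks containing $e,e'$. Then some isomorphism $Q\to Q'$ preserves vertex and edge colours and maps $v$ to $v'$.*

**Proof of Theorem 3, assuming Proposition 9.** Isomorphisms preserve colours, so one direction is clear.

Let $u,u'$ be vertices of equal colour. By stability, there is a bijection $f\mapsto f'$ between their incident edges with $\chi(u,f)=\chi(u',f')$. Fix an isomorphism class of coloured blocks with a distinguished vertex. By Proposition 9, equally many edges at $u$ and at $u'$ lie in blocks of this class. Dividing by the degree of the distinguished vertex shows that the class occurs equally often at $u$ and at $u'$.

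Now map $v$ to $v'$ and match the blocks at these vertices. Whenever a new vertex $u$ is mapped to $u'$ through a block, discard that block and its image, and match the remaining blocks at $u$ and $u'$. Blocks are arranged in a tree, so this produces a colour-preserving isomorphism between the components of $v$ and $v'$.

Thus any two components that share a vertex colour are isomorphic as coloured graphs. By (1), the colour of $v$ determines the histogram of vertex colours of its whole graph. The remaining components can therefore be matched as well. ∎

Corollary 4 follows at once. The rest of the argument takes place on individual cycles.

Number the vertices of a cycle $C$ consecutively by $\mathbb Z_n$. A **flag** is a pair $(a,\varepsilon)$ of a vertex and a direction $\varepsilon=\pm1$. Its **type** is $\big(\chi(C,a),\chi(C,\{a,a+\varepsilon\})\big)$. An **alignment** is an isomorphism of cycles $\varphi:C\to C'$ with $\chi(C,z)=\chi(C',\varphi z)$ for every vertex and edge $z$ of $C$.

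**Lemma 10.** *If two flags have the same type, an alignment maps one to the other. If $z$ lies on $C$ and $\chi(C,z)=\chi(C',z')$, an alignment maps $z$ to $z'$.*

*Proof.* The value $\chi(C,z)$ determines the length of $C$. By (1), it also determines the multiset of values of $\chi(C,\cdot)$ on the two cells of $C$ incident with $z$. Hence two consecutive values along the cycle determine the next one. Both claims follow. ∎

Given an alignment, we identify $C$ with $C'$ through it. For a quantity $F$ defined on the flags of both cycles, we write $\Delta F=F_C-F_{C'}$. A function on flags is a **circulation** if it has the form $(a,\varepsilon)\mapsto\varepsilon c$ for a constant $c$.

### A.2 Bridges and Detours

Let $C$ be a cycle in a 2-connected graph $Q$. A **bridge** of $C$ is either a chord, or a component of $Q-V(C)$ together with the edges joining it to $C$. Its vertices on $C$ are its **attachments**, and there are at least two of them. Its other vertices form its **interior**, and their number is its **size**. A **gap** of a bridge is an arc of $C$ between consecutive attachments.

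An **ear** for a gap is a path of length at least two that joins the ends of the gap through the interior $K$ of the bridge. The ear is **good** if it has an inner vertex whose neighbours in $K$ all lie on the ear.

**Lemma 11.** *Let $S$ be a connected graph without a cut vertex, and let $u\neq w$ be vertices of $S$. Some $u$–$w$ path contains a vertex $z\neq w$ and all neighbours of $z$.*

*Proof.* We use induction on the number of vertices. If there are two, take $z=u$.

Otherwise $S-u$ is connected. If it has no cut vertex, put $S_1=S-u$ and $w_1=w$. If it has one, choose an end-block $S_1$ with cut vertex $w_1$ such that $w\notin S_1-w_1$. As $w_1$ is not a cut vertex of $S$, the vertex $u$ has a neighbour $u_1$ in $S_1-w_1$.

Apply the induction hypothesis to $S_1,u_1,w_1$. Prepend $u$ to the resulting path, and continue from $w_1$ to $w$ in $S-u$, avoiding $S_1-w_1$. The only possible neighbour of $z$ outside $S_1$ is $u$. ∎

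**Lemma 12.** *Every bridge of positive size has at least two gaps with a good ear.*

*Proof.* If the interior $K$ is a single vertex, every gap works. Otherwise we choose a subgraph $S$ of $K$ and a vertex $w$ of $S$. If $K$ has a cut vertex, let $S$ be an end-block and $w$ its cut vertex. If not, let $S=K$ and let $w$ be any vertex with a neighbour on $C$.

Let $A_1$ be the set of attachments adjacent to $S-w$, and $A_2$ the set of those adjacent to the rest of $K$. Both sets are non-empty, since $w$ is not a cut vertex of $Q$. Together they contain all attachments, of which there are at least two. We can therefore partition the attachments into a non-empty subset of $A_1$ and a non-empty subset of $A_2$. At least two gaps have one end in each part.

For such a gap, enter $S-w$ from the first end and follow the path of Lemma 11 to $w$. Then proceed through the rest of $K$ to the second end. This ear is good. ∎

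A cycle $D$ is a **detour** of $C$ if $C\cap D$ is a path with at least one edge, called the *common path*. We call the rest of $C$ the *gap* of the detour and the rest of $D$ its *ear*. Their lengths are denoted by $L$ and $\ell$. Being a detour is visible, as are $L$ and $\ell$, since all three are determined by counting common vertices and edges.

A vertex of a cycle is **saturated** if all its neighbours in the block lie on the cycle. This property is visible. Replacing a gap of a bridge by a good ear gives a detour with a saturated vertex inside its ear.

**Lemma 13.** *Fix a visible set of pairs $(C,D)$ in which $D$ is a detour of $C$ with gap length $L$. Let $U_C(a,\varepsilon)$ count the pairs whose gap runs from $a$ to $a+\varepsilon L$ in direction $\varepsilon$. Then $\Delta U=0$ for every alignment.*

*Proof.* If $L=1$, then $U(a,+)$ counts the detours in the set that omit the edge $\{a,a+1\}$. This is a visible function of $C$ and that edge, and the same holds for $U(a,-)$.

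Let $L\geq2$. For an edge $y$ not on $C$, the number of detours in the set that contain $y$ is a visible function of $(C,y)$. Summing over such edges at $a$ shows that $U(a,+)+U(a,-)$ is a visible function of $(C,a)$.

For the edge $x=\{a,a+1\}$, count the detours in the set that omit $x$ but contain one of its ends. This shows that $U(a,+)+U(a+1,-)$ is a visible function of $(C,x)$.

Both sums vanish for $\Delta U$, so $\Delta U$ is a circulation. Since $U(a,+)=U(a+L,-)$, its constant is zero. ∎

At each end of the ear of a detour $D$, consider the flag of $D$ that points into the ear. We call its type the **end type** at that end.

**Lemma 14.** *For detours with $\ell\geq2$, the multiset of the two end types is a visible function of $(C,D)$.*

*Proof.* The first and last edges of the ear are the edges of $D$ that are not on $C$ but have an end on $C$. So the multiset $\{\gamma,\gamma'\}$ of their values under $\chi(D,\cdot)$ is visible. The ends of the ear are found by taking the edges of $C$ that are not on $D$, and then their ends on $D$. So the multiset $\{\alpha,\alpha'\}$ of their values is also visible.

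It remains to pair these values when $\alpha\neq\alpha'$ and $\gamma\neq\gamma'$. Suppose that two pairs $(C,D)$ of the same colour pair them differently. The two detours can be aligned by Lemma 10, so all four flag types occur on each of them. The values along each detour then read $\alpha,\gamma,\alpha',\gamma',\alpha,\dots$ periodically. An ear that leaves an $\alpha$-vertex along a $\gamma$-edge enters every $\alpha'$-vertex along a $\gamma$-edge. This contradicts $\gamma\neq\gamma'$. ∎

### A.3 The Induction on Bridges

We now prove Proposition 9. If $e$ lies on no cycle, then neither does $e'$. Both blocks are then single edges, and (1) shows that their other ends have the same colour. So assume that $Q$ and $Q'$ are 2-connected. **Suppose, for a contradiction, that the required isomorphism does not exist.**

From now on, all cycles lie in $Q$ or $Q'$, and visibility refers to these cycles. Bridges and neighbours are taken inside the block. A vertex $z$ of either block is a **root** if $\chi(z,f)=\chi(v,e)$ for some edge $f$ of that block. A cycle is **rooted** if it contains a root. Alignments preserve roots.

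Given a bridge and a flag $(a,\varepsilon)$, label each attachment $a+\varepsilon i$ by $i\in\mathbb Z_n$. The **shape** of the bridge, seen from this flag, is its class under isomorphisms that preserve these labels and the colours of edges and interior vertices. Let $m_\beta(a,\varepsilon)$ be the number of bridges that have shape $\beta$ when seen from $(a,\varepsilon)$.

We prove the following statement for every $s\geq1$.

> **H($s$).**
> (a) For rooted $C$, it is visible whether a vertex lies in the interior of a bridge of $C$ of size less than $s$.
> (b) For every alignment of rooted cycles and every shape $\beta$ of size less than $s$, the function $\Delta m_\beta$ is a circulation.

For $s=1$, part (a) is vacuous. For part (b), apply Lemma 13 to the detours whose ear is a single edge of a given colour. This even gives $\Delta m_\beta=0$ for chords.

Now assume H($s$). Call a bridge **small** if its size is less than $s$, and **large** otherwise. A vertex of a cycle is **anchored** if it is an attachment of a large bridge. For rooted cycles, this is visible by (a).

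**Lemma 15.** *Let $\varphi:C\to C'$ align rooted cycles. Suppose that some vertex $z$ of $C$ is not an attachment of any small bridge of positive size. Then $\varphi$ extends to a colour-preserving isomorphism between the unions of the two cycles with their small bridges.*

*Proof.* By (a), the vertex $\varphi z$ has the same property as $z$. Given a small shape $\beta$ of positive size, choose a flag that would place one of its attachments at $z$. At this flag $m_\beta$ vanishes on both cycles, so the circulation $\Delta m_\beta$ is zero. The same conclusion holds for chords. We can therefore match the small bridges shape by shape. ∎

In particular, Lemma 15 applies whenever $C$ has a saturated vertex.

**Lemma 16.** *Every rooted cycle with a saturated vertex has an anchored vertex.*

*Proof.* Suppose that $D$ has a saturated vertex, a root $z$ and no anchored vertex. Choose an edge $f$ of its block with $\chi(z,f)=\chi(v,e)$. By stability, there is a cell $D_1$ with $\chi(v,D_1)=\chi(z,D)$ and $\chi(D_1,e)=\chi(D,f)$. It is a cycle of $Q$ through $v$. Likewise, we obtain a cycle $D_1'$ of $Q'$ through $v'$.

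By Lemma 10, the three cycles can be aligned so that $z$, $v$ and $v'$ correspond. Hence $D_1$ and $D_1'$ have saturated vertices and only small bridges. Lemma 15 now gives the isomorphism $Q\to Q'$ that we assumed not to exist. ∎

Call a pair $(C,D)$ **useful** if $D$ replaces a gap of a bridge $B$ of size exactly $s$ by a good ear, and the common path contains a root. In this case the interior of $B$ is a component of the block minus the common path. Therefore:
$$B\text{ consists of the ear and the bridges of }D\text{ attached inside the ear.}\tag{2}$$
All these bridges of $D$ are small.

**Lemma 17.** *Usefulness is visible. For a useful pair, $L$, $\ell$ and the end type at an end $a$ determine the shape of $B$, seen from the flag of $C$ at $a$ that points into the gap.*

*Proof.* Let $(C,D)$ be useful, and let $\chi(C',D')=\chi(C,D)$. Then $D'$ is a detour of $C'$ with the same $L$ and $\ell$. By Lemmas 14 and 10, some alignment $D\to D'$ maps the ear to the ear. It preserves roots, saturated vertices and anchored vertices. By Lemma 15, it extends over the small bridges.

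Let $K'$ consist of the inner vertices of the ear of $D'$ and the interiors of the bridges of $D'$ attached to them. None of these inner vertices is anchored, so (2) gives $|K'|=s$. Moreover, $K'$ is a component of the block minus the common path of $C'$ and $D'$.

The bridge of $C'$ that contains the ear thus has its interior inside $K'$. This bridge is not small, by (a) and (1), so its interior equals $K'$. All its attachments therefore lie on the common path, and $(C',D')$ is useful.

For the second claim, take two useful pairs with the same data. Align their detours by Lemma 10, extend the alignment by Lemma 15, and apply (2). ∎

The next lemma carries information from the detours back to the original cycle.

**Lemma 18.** *Fix an alignment $C\to C'$ of rooted cycles of length $n$, an integer $\ell\geq2$, and a shape $\beta$ of size $s$ in which the arc $[0,L]$ is a gap. Let $M(a,\varepsilon)$ count the useful detours with ear length $\ell$ whose gap runs from $a$ to $a+\varepsilon L$ in direction $\varepsilon$, and whose bridge has shape $\beta$ from $(a,\varepsilon)$.*

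1. *If no non-trivial rotation of $C$ preserves its set of roots, then $\Delta M=0$.*
2. *If $L<n/2$, or if $\beta$ has only two attachments, then $\Delta M$ is a circulation.*

*Proof.* By Lemma 17, $M$ is a sum of functions $N_\theta$, one for each end type $\theta$ that gives the shape $\beta$. Here $N_\theta(a,\varepsilon)$ counts the useful detours with the stated gap and ear length, and with end type $\theta$ at $a$. By Lemma 10, $\theta$ determines the type $\bar\theta$ at the other end. The type $\bar\theta$ gives the mirror image $\bar\beta$ of $\beta$ under $i\mapsto L-i$.

If $\beta=\bar\beta$, then $M$ counts a visible set of detours by their gaps, and Lemma 13 gives $\Delta M=0$. So assume $\beta\neq\bar\beta$. It suffices to treat one summand $N=N_\theta$. Write $\theta=(\alpha,\gamma)$ and $\bar\theta=(\bar\alpha,\bar\gamma)$, and note that $\theta\neq\bar\theta$. Let $\mathcal D$ be the set of useful pairs with these lengths and end types. It is visible by Lemmas 14 and 17.

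**Step 1: the two end edges differ.** Number a detour $D$ from $\mathcal D$ so that its ear is $[0,\ell]$, with type $\theta$ at $0$. Its set $W$ of anchored vertices is non-empty by Lemma 16, and it avoids $1,\dots,\ell-1$ by (2). Every alignment of $D$ with itself preserves $W$. Hence no rotation by an amount between $1$ and $\ell-1$ is an alignment. The reflection $i\mapsto\ell-i$ is not an alignment either, since $\theta\neq\bar\theta$.

The only maps taking $\{0,1\}$ to $\{\ell-1,\ell\}$ are this reflection and the rotation by $\ell-1$. Lemma 10 therefore gives $\gamma\neq\bar\gamma$.

**Step 2: the error has period $L$.** For each edge $y$ at $a$ that is not on $C$, count the detours in $\mathcal D$ with $\chi(D,y)=\gamma$. By Step 1, the total is $N(a,+)+N(a,-)$. This sum is therefore a visible function of $(C,a)$, and we may write
$$\Delta N(a,\varepsilon)=\varepsilon\,g(a).$$
Lemma 13, applied to $\mathcal D$, gives $\Delta N(a,+)+\Delta N(a+L,-)=0$. Thus
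$$g(a+L)=g(a).$$

If $g=0$, we are done. Otherwise, after shifting the numbering and possibly exchanging $C$ and $C'$, we may assume $g(0)>0$. Then:

- For every integer $j$, the cycle $C$ has a detour $D_j$ in $\mathcal D$ with gap $[jL,(j+1)L]$ and type $\theta$ at $jL$. Let $B_j$ be its bridge.
- Since $\Delta N(L,-)<0$, the cycle $C'$ has a detour $D'$ in $\mathcal D$ with gap $[0,L]$ and type $\theta$ at $L$. Let $B'$ be its bridge.

**Step 3: proof of part 1.** Put $d=\gcd(L,n)$. The common paths of the detours $D_j$ are the translates of one arc by all multiples of $d$, and their length is $n-L\geq d$. The type $\theta$ determines which positions on each of these paths are roots. Hence the rotation by $d$ preserves the roots of $C$. Since $0<d<n$, this proves part 1.

For part 2, we must show that $g$ is constant. This is clear if $L=1$, so let $L\geq2$.

**Step 4: the case $\alpha\neq\bar\alpha$.** For $x=\{a,a+1\}$, count the detours in $\mathcal D$ that omit $x$ and contain an end $z$ of $x$ with $\chi(D,z)=\alpha$. The result is $N(a,+)+N(a+1,-)$, and it is a visible function of $(C,x)$. Hence $g(a)=g(a+1)$, as required.

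From now on, assume $\alpha=\bar\alpha$. By Lemma 10 and Step 1, the rotation $\rho$ by $\ell$ aligns each detour $D$ from $\mathcal D$ with itself. No smaller rotation does, so $\ell$ divides the length of $D$. Write $n-L=q\ell$ with $q\geq1$, and call the arcs $[j\ell,(j+1)\ell]$ of $D$ its *segments*.

The set $W$ is non-empty, is invariant under $\rho$, and avoids the inside of the ear. It is therefore exactly the set of multiples of $\ell$. A reflection preserving $W$, composed with a suitable power of $\rho$, is the reflection excluded in Step 1. So the powers of $\rho$ are the only alignments of $D$ with itself. By Lemma 10,
$$\chi(D,x)=\gamma\quad\text{exactly for the edges }x=\{j\ell,j\ell+1\}.\tag{3}$$

**Step 5: some small bridge of $D_0$ attaches inside every segment.** Identify $D_0$ with $D'$, using the given alignment on the common path $P$ and continuing along the ears. This identification is not itself an alignment. However, it preserves the colours of vertices and edges. Indeed, it does so on $P$, and these colours are invariant under $\rho$ on both cycles.

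The ear of $D_0$ has a saturated inner vertex. Its image under $\rho$ lies on $P$ and is also saturated on $D_0$. All neighbours of this image lie on $C$ or in $B_0$, so no small bridge of $C$ of positive size attaches there. By Lemma 15, the alignment $C\to C'$ extends over the small bridges.

We claim that this extension matches the small bridges of $D_0$ and $D'$ that have no attachment inside the ear. The chords among them are exactly the chords of $C$ or $C'$ with both ends on $P$. The interiors of the others are exactly the components of the block minus $P$ that have fewer than $s$ vertices. Such a component contains no interior vertex or attachment of a large bridge of $C$. The extension is therefore defined on all edges meeting it. Since anchored vertices are preserved, no further edges meet its image, which is again such a component. The same argument applies in the other direction, proving the claim.

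By Lemma 15, the small bridges of $D_0$ and of $D'$ are each invariant under $\rho$, up to shape. So the two cycles have the same number of small bridges of every shape that misses the inside of at least one segment.

Suppose that these were the only shapes present. Then (2) would give $B_0$ and $B'$ the same shape from $(0,+)$. But these shapes are $\beta$ and $\bar\beta$, which differ. Hence one of $D_0$ and $D'$ has a small bridge attached inside every segment. The reflection $i\mapsto\ell-i$ aligns $D_0$ with $D'$, so by Lemma 15 both have one.

**Step 6: $L$ divides $\ell$.** Let the bridge of $D_0$ found in Step 5 attach at $i$, where $0<i<\ell$. All its rotated copies attach inside the ear, so they belong to $B_0$. In the numbering of $C$, the bridge $B_0$ therefore attaches at
$$L+i+j\ell\qquad(0\leq j<q).\tag{4}$$
In particular, $\beta$ has more than two attachments, so $L<n/2$ by hypothesis.

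Suppose that $B_1\neq B_0$. Then the interior of $B_1$ lies in a large bridge of $D_0$. Every attachment of $B_1$ on $P=[L,n]$ is thus anchored on $D_0$, and so has the form $L+j\ell$. Since $B_1$ has shape $\beta$ from $(L,+)$, it attaches at $2L$ and at $2L+i$. The first attachment shows that $\ell$ divides $L$, and hence that $2L+\ell\leq n$. The second attachment then lies on $P$ but is not of the required form. This contradiction shows that $B_1=B_0$.

By the same argument, all the $B_j$ coincide. This single bridge has every arc $[jL,(j+1)L]$ as a gap. Hence $L$ divides $n$, and the attachments are exactly the multiples of $L$. If $q\geq2$, then (4) shows that $L$ divides $\ell$. If $q=1$, the same follows from $\ell=n-L$. Consequently, $g$ has period $\ell$.

**Step 7: counting on the common path.** For the edge $x=\{a,a+1\}$ of $C$, count the detours in $\mathcal D$ with $\chi(D,x)=\gamma$. This is a visible function of $(C,x)$. By (3), it equals
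$$\sum_{j=0}^{q-1}\Big(N(a-L-j\ell,\,+)+N(a+1+L+j\ell,\,-)\Big).$$
Since $g$ has periods $L$ and $\ell$, applying $\Delta$ gives $q\,g(a)-q\,g(a+1)=0$. Hence $g$ is constant. ∎

**Proof of H($s+1$).** We begin with (a). Lemma 12 provides two gaps with disjoint interiors, and a given root lies inside at most one of them. So every bridge of size $s$ of a rooted cycle $C$ gives a useful detour. A vertex is therefore interior to such a bridge exactly when a path avoiding $C$ joins it to an inner vertex of the ear of a useful detour. This is visible, by Lemma 17 and repeated use of (1).

For (b), fix an alignment and a shape $\beta$ of size $s$. We may assume that $\beta$ occurs on one of the two cycles. Choose two gaps of $\beta$ with good ears, of lengths $L_1\leq L_2$. Then $L_1\leq n/2$, with strict inequality if $\beta$ has more than two attachments.

For $i=1,2$, fix the length $\ell_i$ of some good ear for the $i$-th gap. Let $c_i\geq1$ be the number of good ears of that length for that gap. Let $M_i$ be the function of Lemma 18 for $\ell_i$ and for the shape $\beta$ renumbered from the start of the gap. If the gap starts at position $k_i$ of $\beta$, then on both cycles
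$$M_i(a+\varepsilon k_i,\varepsilon)=c_i\,m_\beta(a,\varepsilon),\tag{5}$$
provided that some root of the cycle lies outside the interior of the gap, as positioned by $(a,\varepsilon)$.

Suppose that no non-trivial rotation preserves the roots. At each flag, (5) holds for at least one $i$. Part 1 of Lemma 18 then gives $\Delta m_\beta=0$.

Otherwise, the roots are invariant under a rotation by some $d\leq n/2$, so they meet every set of $d$ consecutive vertices. Then (5) holds for $i=1$ at every flag. Part 2 of Lemma 18 shows that $\Delta m_\beta$ is a circulation. ∎

**Proof of Proposition 9.** We have shown that H($s$) holds for every $s$. Choose $s$ larger than the number of vertices in either block, so that no vertex is anchored.

Take a cycle through $e$. If it has no bridge of positive size, all its vertices are saturated. Otherwise, Lemma 12 gives a detour that still contains $v$ and has a saturated vertex. Either case contradicts Lemma 16. ∎

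### A.4 Lower Bounds

We use the following criterion. Suppose that two complexes are partitioned into corresponding classes of equal size, dimension and label. Suppose also that the number of boundary and co-boundary cells that a cell has in each class depends only on its own class, and is the same in both complexes. By induction on the rounds, CWL is then constant on corresponding classes, so it does not distinguish the complexes. The same numbers determine the upper and lower multisets, which arise from two successive incidences.

**Proof of the claims in Example 5.** Partition the vertices and edges according to their role in a link, with the hubs forming one class. Partition the cycles by length.

In both graphs, two links start and two links end at each hub. There are three 6-cycles and eight 9-cycles, all induced. Each non-pendant edge lies on one 6-cycle and four 9-cycles. A cycle through $j$ links has $j$ edges of each non-pendant role. The criterion therefore applies.

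On the other hand, the relation "a link runs from $u$ to $w$" is defined by a walk with degrees $4,3,2,4$. It is thus determined by the 3-WL colours of the unlifted graph. This relation is symmetric in $G_1$ but not in $G_0$. ∎

**Proof of Theorem 6.** Obtain $A_b$ from the graph $G_b$ of Example 5 by adding an apex adjacent to the three hubs. The apex is the only vertex of degree three without a pendant neighbour, so $A_0\not\cong A_1$.

The cycles of both graphs correspond to the cycles of the same multigraph, a doubled triangle with an apex. Its symmetries act transitively on the six links and on the three apex edges. Classify cycles by their number of links and by whether they use the apex. The criterion then holds for $A_0$ and $A_1$, with the apex in a class of its own.

Put $p=t+3$, and take vertices $x_{i,b}$ for $1\leq i\leq p$ and $b\in\{0,1\}$. Join each $x_{i,b}$ by an edge to the apex of its own copy of $A_b$. To form $H$, add a vertex for each word $y\in\{0,1\}^p$ of even weight, adjacent to all the $x_{i,y_i}$. To form $H'$, use the words of odd weight. Only $H$ has a vertex whose neighbours all carry a copy of $A_0$, so $H\not\cong H'$.

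Let $H_j$ be $H$ with the two copies at index $j$ exchanged. Flipping the $j$-th coordinate gives an isomorphism $H_j\to H'$ that preserves the index of every copy.

Each cell belongs to at most one copy. Hence a $t$-tuple of cells involves copies from a set $J$ of at most $t$ indices. For each $J$, fix some $j\notin J$. The tuples of $H$ with index set $J$ are then the same as those of $H_j$, and they correspond bijectively to those of $H'$.

With such a tuple marked, $H$ and $H_j$ satisfy the criterion. To see this, use the classes above within each of the two exchanged copies, and singleton classes elsewhere. The two multisets of CWL results are therefore equal. ∎

**Proof of Theorem 7.** The test $p$-WL fails to distinguish two structures exactly when Duplicator wins the bijective $p$-pebble game on them [4, 9]. For every $p$, there are non-isomorphic graphs with $O(p)$ vertices and edges on which she wins [4].

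Suppose that each cell can be *named* by a sequence of $r$ vertices with a tag from a fixed set, and that all names of a cell use the same vertices. Suppose also that the tags, together with the equalities and adjacencies among the entries, determine which sequences are names, the dimensions of the named cells, and their equalities and incidences. We show that a win with $kr$ pebbles on the graphs gives a win with $k$ pebbles on the complexes.

Call two sequences of vertices equivalent if they form a winning position. Duplicator keeps the concatenated names of the pebbled cells equivalent, with equal tags. When a pebble is lifted, let $\bar x,\bar x'$ be the remaining sequences. Playing $r$ rounds on the graphs gives a bijection $\bar y\mapsto\bar y'$ such that $\bar x\bar y$ and $\bar x'\bar y'$ are equivalent.

Group the cells by the set of tags and equivalence classes of $\bar x\bar y$, where $\bar y$ ranges over their names, and do the same with $\bar x'$. The tag and class of one name determine this set and the number of names, since the other names use the same vertices. Corresponding groups therefore have equal size, and Duplicator matches them.

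For the liftings with size limit $r$, name a cell by listing its vertices, in cyclic order for a cycle. Pad the list by repetition, and record its kind and length in the tag. Taking $p=kr$ proves the first claim.

For CL, subdivide every edge of the two graphs. The resulting graphs have no triangles, so the lifting adds no cells. For IC, subdivide every edge and then make the original vertices pairwise adjacent. The resulting graphs are split graphs, so all their rings are triangles. Both operations keep non-isomorphic graphs with at least four vertices non-isomorphic. In both cases, every cell is named by at most three original vertices. Taking $p=3k$ proves the second claim. ∎
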